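\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Curse of Dimensionality\\ for Randomized Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kumar, Levine, Goldstein and Feizi showed that smoothing a classifier with symmetric i.i.d.\ noise of variance $\sigma^2$ in $d$ dimensions certifies an $\ell_p$-radius of at most $O(\sigma/d^{\frac12-\frac1p})$. Their result has two parts: a bound for general noise, and a bound for generalized Gaussian noise that is logarithmic in the class probabilities. We derive both parts, with their original constants, from one short reflection lemma. The proof uses Markov's inequality, the Cauchy--Schwarz inequality and the first two moments of the noise. It needs no quantiles, moment generating functions or Gamma function estimates. Since the shape of the noise is never used, the logarithmic bound holds for the whole i.i.d.\ class, and with a smaller constant.
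\end{abstract}

\section{Introduction}

A small, deliberately chosen change to an image can alter the label that a neural network gives it \citep{szegedy}. Randomized smoothing \citep{lecuyer,cohen} guards against such changes by adding noise to the input and returning the most likely label. If the two leading labels have probabilities $p_1$ and $p_2$ under Gaussian noise of variance $\sigma^2$, the $\ell_2$ guarantee of \citet{cohen} gives, for $p\ge2$, the certified $\ell_p$-radius
\begin{equation}\label{eq:gauss}
r_p=\frac{\sigma}{2d^{\frac12-\frac1p}}\left(\Phi^{-1}(p_1)-\Phi^{-1}(p_2)\right),
\end{equation}
where $\Phi$ is the standard normal distribution function.

Several works show that other noise distributions suffer a similar loss in high dimension. \citet{blum} treat arbitrary noise through total variation distance, \citet{yang} use the cotype of Banach spaces, and \citet{wu} study continuous noise that is symmetric about the origin. Our subject is the main result of \citet{kumar}, their Theorems 1 and 2, which bound the best radius $r_p^*$ that can be certified from $p_1$ and $p_2$:
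\begin{enumerate}
\item For continuous, symmetric i.i.d.\ noise of variance $\sigma^2$, and $p_1\ge1/2$,
\begin{equation}\label{eq:iid}
r_p^*\le\frac{\sigma}{2\sqrt2\,d^{\frac12-\frac1p}}\left(\frac1{\sqrt{1-p_1}}+\frac1{\sqrt{p_2}}\right).
\end{equation}
Theorem~\ref{thm:iid} below gives this for every $p_1$.

\item If the noise is generalized Gaussian, with density proportional to $e^{-(|z|/b)^q}$ in each coordinate and $q\ge1$, and if $e^{-d/4}<p_2\le p_1<1-e^{-d/4}$, then
\begin{equation}\label{eq:gg}
r_p^*\le\frac{2\sigma}{d^{\frac12-\frac1p}}\left(\sqrt{\log\frac1{1-p_1}}+\sqrt{\log\frac1{p_2}}\right).
\end{equation}
Theorem~\ref{thm:log} below gives a smaller bound for all the noise in item 1.
\end{enumerate}

We know of no proof of these bounds, with these constants, other than the original one. It places two thresholds at quantiles of the sum of the noise coordinates, locates the shift at which the class probabilities cross, and then estimates the quantiles. For \eqref{eq:iid} the estimate is Chebyshev's inequality. Most of the work goes into \eqref{eq:gg}, where one computes every moment of the noise, bounds ratios of Gamma functions, sums the series for the moment generating function and tunes a Chernoff bound.

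We instead threshold an explicit nonnegative score of mean one. The score is chosen so that reflection through the attack point sends class one into class two, and each bound reduces to a pointwise inequality. For \eqref{eq:iid} alone the saving is small: the original proof is already short, and we keep its half-spaces and its use of the variance, dropping only the quantiles, the crossing point and the condition on $p_1$. For \eqref{eq:gg}, one inequality about a quadratic polynomial replaces the entire analysis of the noise distribution.

The diagonal attack and the use of symmetry are due to \citet{kumar}. Our quadratic is, after an affine change of variable, the polynomial $1+u+u^2/2$ of \citet{catoni}. We take from that work on mean estimation the idea that a product of such factors gives sub-Gaussian bounds from a variance alone.

\section{Preliminaries and Notation}

Throughout, the noise $\Delta=(Z_1,\dots,Z_d)$ has i.i.d.\ coordinates that are symmetric about zero, have variance $\sigma^2<\infty$ and have no atoms.\footnote{\citet{kumar} speak of ``continuous support'', and use it in this sense when they choose thresholds with prescribed probabilities.} The \emph{mass} of a measurable set $E\subseteq\mathbb{R}^d$ is $\mathbb{P}(\Delta\in E)$. The mass of $E\cap\{y:y_1\le s\}$ is continuous in $s$, so $E$ has subsets of every smaller mass.

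For a base classifier $h:\mathbb{R}^d\to\mathcal{C}$, put $p_c(x)=\mathbb{P}(h(x+\Delta)=c)$. The smoothed classifier predicts the class with the largest $p_c(x)$. Fix $0<p_2\le p_1$ with $p_1+p_2\le1$, and call $h$ \emph{admissible} if classes one and two are the two most likely at $x$, with probabilities $p_1$ and $p_2$. We assume that $\mathcal{C}$ has enough classes for such an $h$ to exist.

For $0<p\le\infty$, let $r_p^*$ be the supremum of the radii $r$ such that, for every admissible $h$, class one remains the most likely class at $x+v$ whenever $\norm{v}_p\le r$. A tie counts as a failure, as in Section 5 of \citet{kumar}. Hence $r_p^*\le\norm{v}_p$ as soon as one admissible $h$ has $p_1(x+v)\le p_2(x+v)$.

In the proofs we translate and rescale so that $x=0$ and $\sigma=1$. The attack is always $v=(\epsilon,\dots,\epsilon)$, whose norm is $\norm{v}_p=\epsilon d^{1/p}$.

\section{General i.i.d.\ Smoothing}

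\begin{theorem}\label{thm:iid}
The bound \eqref{eq:iid} holds for all $\Delta$, $p_1$ and $p_2$ as in Section 2.
\end{theorem}

The following lemma supplies the classifier for both of our theorems.

\begin{lemma}\label{lem:reflect}
Let $\varphi:\mathbb{R}^d\to[0,\infty)$ satisfy $\E\varphi(\Delta)=1$, and suppose that for every $z\in\mathbb{R}^d$,
\begin{equation}\label{eq:or}
\varphi(v+z)\ge\frac1{1-p_1}\qquad\text{or}\qquad\varphi(v-z)\ge\frac1{p_2}.
\end{equation}
Then $r_p^*\le\norm{v}_p$.
\end{lemma}

\begin{proof}
The sets $A=\{\varphi<1/(1-p_1)\}$ and $B=\{\varphi\ge1/p_2\}$ are disjoint because $p_2\le1-p_1$. By Markov's inequality, $A$ has mass at least $p_1$ and $B$ has mass at most $p_2$. Give class one a subset of $A$ of mass $p_1$. From what remains, give class two a superset of $B$ of mass $p_2$, and divide any leftover among the other classes in pieces of mass at most $p_2$. This classifier $h$ is admissible.

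If $h(v+z)=1$, then $v+z\in A$, so $v-z\in B$ by \eqref{eq:or}, and $h(v-z)=2$. Since $\Delta$ and $-\Delta$ have the same law,
\[
p_1(v)=\mathbb{P}(h(v+\Delta)=1)\le\mathbb{P}(h(v-\Delta)=2)=p_2(v).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
Take $\varphi(y)=\frac2d\max(0,\sum_iy_i)^2$. It has mean one because $\sum_iZ_i$ is symmetric with variance $d$. For every $z$,
\[
\sqrt{\varphi(v+z)}+\sqrt{\varphi(v-z)}
\ge\sqrt{2/d}\,\sum_i\big((\epsilon+z_i)+(\epsilon-z_i)\big)=2\sqrt{2d}\,\epsilon.
\]
Choose $\epsilon$ so that the right side equals $1/\sqrt{1-p_1}+1/\sqrt{p_2}$. Then \eqref{eq:or} holds, and $r_p^*\le\epsilon d^{1/p}$ is \eqref{eq:iid}.
\end{proof}

\section{Generalized Gaussian Smoothing}

Above, we obtained \eqref{eq:or} from a lower bound on a sum. A lower bound on a product gives \eqref{eq:gg}. Generalized Gaussian noise satisfies the assumptions of Section 2 for every $q>0$, and we need nothing else about it.

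\begin{theorem}\label{thm:log}
Let $\Delta$, $p_1$ and $p_2$ be as in Section 2, and put $L=\log\frac1{1-p_1}+\log\frac1{p_2}$. Then
\begin{equation}\label{eq:new}
r_p^*\le\sigma d^{1/p}\sqrt{e^{L/d}-1}.
\end{equation}
In particular, if $e^{-d/4}<p_2\le p_1<1-e^{-d/4}$, then \eqref{eq:gg} holds, even with $\sqrt2$ in place of the leading factor $2$.
\end{theorem}

\begin{proof}
Let $\epsilon=\sqrt{e^{L/d}-1}$ and $m=1+\epsilon^2$, and take
\[
\varphi(y)=\prod_{i=1}^d\psi(y_i),\qquad\psi(t)=\frac{m+(1+\epsilon t)^2}{2m}.
\]
Since $\E(1+\epsilon Z_i)^2=m$, each factor has mean one, and $\E\varphi(\Delta)=1$ by independence. For real $t$, write $a=m+\epsilon t$ and $b=m-\epsilon t$. The Cauchy--Schwarz inequality gives
\[
\psi(\epsilon+t)\,\psi(\epsilon-t)=\frac{(a^2+m)(m+b^2)}{4m^2}\ge\frac{m(a+b)^2}{4m^2}=m.
\]
Multiplying over the coordinates,
\[
\varphi(v+z)\,\varphi(v-z)\ge m^d=\frac1{1-p_1}\cdot\frac1{p_2}.
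\]
So \eqref{eq:or} holds, and Lemma~\ref{lem:reflect} gives \eqref{eq:new}.

In the stated range of $p_1$ and $p_2$ we have $L<d/2$. As $e^u-1\le2u$ on $[0,1]$, it follows that
\[
\epsilon\le\sqrt{\frac{2L}d}\le\sqrt{\frac2d}\left(\sqrt{\log\frac1{1-p_1}}+\sqrt{\log\frac1{p_2}}\right).\qedhere
\]
\end{proof}

The constant $m$ has appeared before in another form. \citet{nishiyama} showed that $1/(1+\epsilon^2)$ is the largest possible squared Bhattacharyya coefficient of two unit-variance laws whose means differ by $2\epsilon$. That bound suggested the form of \eqref{eq:new}, although the proof does not use it.

To compare the bounds, take $p\ge2$ and two classes, so that $p_2=1-p_1<1/2$. As $d\to\infty$, the ratio of \eqref{eq:new} to the Gaussian certificate \eqref{eq:gauss} tends to
\[
\frac{\sqrt{2\log(1/p_2)}}{\Phi^{-1}(1-p_2)},
\]
which in turn tends to $1$ as $p_2\to0$. The corresponding limit for \eqref{eq:gg} is $2\sqrt2$. Table~\ref{tab:values} evaluates the formulas in the dimension of CIFAR-10.

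\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
$p_1$ & Bound \eqref{eq:iid} & Bound \eqref{eq:gg} & Bound \eqref{eq:new} & Gaussian certificate \eqref{eq:gauss}\\
\midrule
$0.9$   & 2.24  & 6.07  & 2.15 & 1.28\\
$0.99$  & 7.07  & 8.58  & 3.04 & 2.33\\
$0.999$ & 22.36 & 10.51 & 3.72 & 3.09\\
\bottomrule
\end{tabular}
\caption{Radii in units of $\sigma/d^{\frac12-\frac1p}$, for $d=3072$ and $p_2=1-p_1$.}
\label{tab:values}
\end{table}

\section{Conclusion}

Both $O(\sigma/d^{\frac12-\frac1p})$ bounds of \citet{kumar} follow from one reflection lemma and two explicit scores. The argument also shows that the generalized Gaussian hypothesis is unnecessary. For two classes and $p\ge2$, in the limit of high dimension and then high confidence, no continuous symmetric i.i.d.\ noise improves even the leading constant of the Gaussian certificate with the same variance. We have not revisited their separate bounds for uniform noise on $\ell_\infty$ and $\ell_1$ balls, which rest on a volume computation.

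\end{document}
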